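\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newenvironment{Proof}{\noindent{\it Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Permutation Excess Entropy via First Visit Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Haruna and Nakajima [{\it Physica D} 240 (2011),
1370--1377] that the permutation excess entropy of a finite-state stationary ergodic Markov
process exists and equals its excess entropy. First, we observe that a word is determined by
its permutation type and the times at which the symbols are first visited. Second, we read
off the known equality of the permutation entropy rate and the entropy rate for all
finite-state stationary processes. Third, we show that in the ergodic Markov case the first
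visit times form a random vector of finite entropy which the orderings reveal in the limit.
The theorem then follows from the continuity of conditional entropy. The proof uses no
enumeration of the words of a given type and no spectral theory.
\end{abstract}

\section{Introduction}
How much is lost when a time series is recorded only through the relative order of its
values? The permutation entropy of Bandt and Pompe \cite{BP} made this a quantitative
question. For piecewise monotone interval maps, Bandt et al.\ \cite{BKP} showed that it
agrees with the Kolmogorov-Sinai entropy. For finite-state stationary processes, Amig\'o et
al.\ \cite{AKK,Amigo} showed that orderings and values have the same entropy rate. Haruna and
Nakajima \cite{HN} went on to the next term in the growth of the block entropy, the excess
entropy \cite{CF}. Their main theorem states that it too agrees with its permutation
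analogue when the process is ergodic Markov. They later extended this to hidden Markov models
with an irreducible internal chain \cite{HMM}. Other permutation characterizations, for
general ergodic processes, are discussed in \cite{ST}, and partially ordered alphabets in
\cite{Poset}.\footnote{Our description of \cite{ST,Poset} is based on their abstracts.}

The proof in \cite{HN} has three parts. A duality between words and permutations is used to
count the words of length $L$ of each permutation type, which bounds the lost entropy by
$O(\log L)$. The words that are alone in their type are then characterized. Finally, the
Perron-Frobenius theorem and the Jordan decomposition show that the remaining words are rare
enough to offset the factor $\log L$. The simplest earlier proof known to us is that of
\cite{HMM}. It shortens the spectral step, but keeps this plan and imports the first two
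parts from \cite{HN}.

In this paper we avoid all three parts, by bounding the loss so that no diverging factor
appears. Here is the argument in outline. Sorting a word lists the visits to the symbol $1$,
then the visits to the symbol $2$, and so on. All that the permutation $\Pi_L$ forgets is
where each of these blocks begins, and a block begins with the first visit to its symbol. So
the loss is at most $H(T|\Pi_L)$, where $T$ is the vector of first visit times
(Lemma \ref{loss}). The point is that {\it $T$ does not depend on $L$}. For an ergodic Markov
process, $T$ has finite entropy, and it can be read from the ordering of the whole sequence:
the first visits are the times with no immediate predecessor. Hence $H(T|\Pi_L)\to0$, which
gives the theorem (Theorem \ref{main}).

Some ingredients have precedents. That the ordering of an infinite ergodic orbit determines
its values was shown through the ergodic theorem by Keller and Sinn \cite[Section 2]{KS}; see
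also \cite{BS}. That ranks carry the same information as symbols once a long past is known
is Lemma 1 of \cite{AKK}. Lemmas \ref{cont} and \ref{markov} below are textbook facts, whose
proofs we include. What we have not seen before is the use of first visit times as a fixed
piece of side information of finite entropy.

Section 2 relates values, orderings and first visit times. Section 3 treats the entropy rate.
Section 4 proves the theorem on the excess entropy and ends with complements that the proof
does not need.

\section{Values, Orderings and First Visit Times}
Let $s_1s_2\cdots$ be an infinite sequence over the alphabet $A_n=\{1,\dots,n\}$, and write
$s_1^L=s_1\cdots s_L$. Order the times $1,2,\dots$ by value, breaking ties chronologically:
\[
i\prec j \quad\Longleftrightarrow\quad s_i<s_j,\ \text{ or }\ s_i=s_j\text{ and }i<j .
\]
The {\it permutation type} $\phi(s_1^L)$ of \cite{HN} is the list $\pi(1)\cdots\pi(L)$ of the
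times $1,\dots,L$ in $\prec$-increasing order. To know $\phi(s_1^L)$ is thus to know $\prec$
on $\{1,\dots,L\}$. In particular, $\phi(s_1^{L+1})$ determines $\phi(s_1^L)$, and the types
of all lengths together determine $\prec$.

The {\it first visit time} of $a\in A_n$ is $t_a=\min\{i \mid s_i=a\}$, with $t_a=\infty$ if
$a$ never occurs. For example, the words $21223$ and $21233$ both have type $21345$. Cutting
this list just before the first visits gives $2\,|\,134\,|\,5$ and $2\,|\,13\,|\,45$
respectively, and the cuts tell the two words apart.

\begin{Lem}\label{order}
\begin{itemize}
\item[(i)] The word $s_1^L$ is determined by $\phi(s_1^L)$ and the $n$ numbers
$\min\{t_a,L+1\}$, $a\in A_n$.
\item[(ii)] If every symbol occurs infinitely often, then $t_1\prec\dots\prec t_n$ are exactly
the times that have no immediate predecessor under $\prec$.
\end{itemize}
\end{Lem}
\begin{Proof}
(i) For $i\le L$, the value $s_i$ is the largest $a$ such that $t_a\le L$ and $t_a\preceq i$.
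Indeed, $a=s_i$ qualifies, while every visit to a larger symbol comes after $i$ under $\prec$.

(ii) A visit to $a$ other than the first is immediately preceded by the previous visit to
$a$. Nothing precedes $t_1$. For $a\ge2$, the time $t_a$ has no immediate predecessor because
there is no last visit to $a-1$.
\end{Proof}

\section{Permutation Entropy Rate}
Let ${\bf S}=\{S_1,S_2,\dots\}$ be a stationary process with values in $A_n$. We discard the
symbols of probability zero and renumber the others in order, which changes none of the
entropies below. Put $\Pi_L=\phi(S_1^L)$, and let $T=(T_1,\dots,T_n)$ be the vector of first
visit times of ${\bf S}$. We write $H$ for Shannon entropy in bits and
$H^*(S_1^L)=H(\Pi_L)$. The {\it entropy rate} and the {\it permutation entropy rate} are
\[
h({\bf S})=\lim_{L\to\infty}\frac{H(S_1^L)}{L},\qquad
h^*({\bf S})=\lim_{L\to\infty}\frac{H^*(S_1^L)}{L}.
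\]
The first limit exists by stationarity \cite{CT}.

\begin{Lem}\label{loss}
$0\le H(S_1^L)-H^*(S_1^L)\le\min\{\,n\log(L+1),\ H(T|\Pi_L)\,\}$.
\end{Lem}
\begin{Proof}
Since $\Pi_L$ is a function of $S_1^L$, the difference equals $H(S_1^L|\Pi_L)$. By
Lemma \ref{order} (i), this is at most $H(V|\Pi_L)$, where $V=(\min\{T_a,L+1\})_{a\in A_n}$.
The vector $V$ takes at most $(L+1)^n$ values, and it is a function of $T$.
\end{Proof}

Dividing the first bound by $L$ gives the result of \cite{AKK,Amigo}, which is also Theorem 11
of \cite{HN}.

\begin{Thm}\label{rate}
For every finite-state stationary process, $h^*({\bf S})$ exists and equals $h({\bf S})$.
\end{Thm}

\section{Permutation Excess Entropy}
The {\it excess entropy} and the {\it permutation excess entropy} are
\[
{\bf E}({\bf S})=\lim_{L\to\infty}\bigl(H(S_1^L)-h({\bf S})L\bigr),\qquad
{\bf E}^*({\bf S})=\lim_{L\to\infty}\bigl(H^*(S_1^L)-h^*({\bf S})L\bigr),
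\]
when these limits exist.

\subsection{Ergodic Markov Processes}
We need two standard facts. The first is the continuity of conditional entropy. It rests on
L\'evy's zero-one law \cite[Chapter 14]{Williams}: if
$\mathcal{F}_1\subseteq\mathcal{F}_2\subseteq\cdots$ are $\sigma$-fields and $B$ belongs to the
$\sigma$-field that they generate, then $\Pr\{B|\mathcal{F}_L\}\to 1_B$ almost surely.

\begin{Lem}\label{cont}
Let $Y_1,Y_2,\dots$ be finite-valued random variables, each a function of the next. If a
discrete random variable $X$ with $H(X)<\infty$ is almost surely equal to a measurable
function of $(Y_1,Y_2,\dots)$, then $H(X|Y_L)\to0$.
\end{Lem}
\begin{Proof}
With $\eta(u)=-u\log u$ and $\mathbb{E}$ denoting expectation,
\[
H(X|Y_L)=\sum_x\mathbb{E}\,\eta\bigl(\Pr\{X=x|Y_L\}\bigr).
\]
Each term tends to $0$ by L\'evy's law, since $\eta$ is continuous on $[0,1]$ and vanishes at
$0$ and $1$. By concavity, each term is at most $\eta(\Pr\{X=x\})$. These bounds sum to
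$H(X)<\infty$, so dominated convergence applies.
\end{Proof}

The second fact concerns Markov processes. As in \cite{HN}, ergodicity of a finite-state
stationary Markov process amounts to irreducibility of its transition matrix \cite{Walters}.
Periodic chains are allowed.

\begin{Lem}\label{markov}
For a finite-state stationary ergodic Markov process, every symbol almost surely occurs
infinitely often, and $H(T)<\infty$.
\end{Lem}
\begin{Proof}
Fix $a\in A_n$. By irreducibility there is $\delta>0$ such that, from any state, the process
visits $a$ within the next $n$ steps with probability at least $\delta$. So it avoids $a$
during any given $kn$ consecutive steps with probability at most $(1-\delta)^k$. Hence $a$
almost surely occurs infinitely often, and $\mathbb{E}T_a<\infty$. Gibbs' inequality, applied
with the distribution $(2^{-k})_{k\ge1}$, gives $H(T_a)\le\mathbb{E}T_a$. Thus
$H(T)\le\sum_aH(T_a)<\infty$.
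\end{Proof}

We can now prove the main theorem of Haruna and Nakajima \cite[Theorem 14]{HN}.

\begin{Thm}\label{main}
For every finite-state stationary ergodic Markov process ${\bf S}$, the permutation excess
entropy exists and ${\bf E}^*({\bf S})={\bf E}({\bf S})$.
\end{Thm}
\begin{Proof}
By Lemma \ref{markov} and Lemma \ref{order} (ii), $T$ has finite entropy and is almost surely
a function of $(\Pi_1,\Pi_2,\dots)$. This function is measurable, since having no immediate
predecessor is a countable Boolean combination of the events $\{i\prec j\}$. Lemmas
\ref{loss} and \ref{cont} now give
\begin{equation}\label{gap}
0\le H(S_1^L)-H^*(S_1^L)\le H(T|\Pi_L)\longrightarrow0 .
\end{equation}
The limit ${\bf E}({\bf S})$ exists because $H(S_1^L)=H(S_1)+(L-1)H(S_2|S_1)$. Since
$h^*({\bf S})=h({\bf S})$, (\ref{gap}) shows that ${\bf E}^*({\bf S})$ exists and has the same
value.
\end{Proof}

\subsection{Complements}
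The proof of (\ref{gap}) used the Markov property only through Lemma \ref{markov}. It
therefore gives the following.

\begin{Cor}\label{general}
Let ${\bf S}$ be a finite-state stationary process in which every symbol almost surely occurs
infinitely often, and suppose that $H(T)<\infty$. Then $H(S_1^L)-H^*(S_1^L)\to0$. In
particular, if ${\bf E}({\bf S})$ exists, then ${\bf E}^*({\bf S})$ exists and equals it.
\end{Cor}

This covers the outputs of finite hidden Markov models with an irreducible internal chain,
treated in \cite{HMM}. For them, the proof of Lemma \ref{markov} applies with internal states
in place of states and with the number of internal states in place of $n$.

Our proof gives no speed of convergence in (\ref{gap}), whereas that of \cite{HN} yields an
exponential one. This too can be had without enumeration or spectral theory. The argument
below is a pared-down form of the plan of \cite{HN,HMM}, and it is independent of our lemmas.
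Its criterion in terms of descents appears in \cite[Theorem 1]{HMM} and is familiar from
riffle shuffles \cite{BD}.

\begin{Pro}\label{speed}
For a stationary ergodic Markov process on $A_n$ there is $\gamma\in(0,1]$ such that
\[
H(S_1^L)-H^*(S_1^L)\le(1-\gamma)^{\lfloor L/n^2\rfloor}L\log n\qquad\text{for all }L\ge1 .
\]
\end{Pro}
\begin{Proof}
The type $\pi$ of a word in $A_n^L$ is the concatenation of $n$ increasing, possibly empty,
blocks: the visits to $1$, to $2$, and so on. A descent $\pi(k)>\pi(k+1)$ can occur only where
two blocks meet. So if $\pi$ has $n-1$ descents, they locate all the blocks, and $\pi$
determines the word. This happens whenever the word contains $n,n-1,\dots,1$ as a
subsequence, because then the last visit to each $a<n$ is later than the first visit to $a+1$.

By irreducibility, $n^2$ consecutive symbols contain this subsequence with probability at
least some $\gamma>0$, whatever the first of them is. By the Markov property, $S_1^L$ fails to
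contain it with probability at most $(1-\gamma)^{\lfloor L/n^2\rfloor}$. Finally,
$H(S_1^L|\Pi_L=\pi)$ vanishes if $\pi$ has $n-1$ descents, and is at most $L\log n$ otherwise.
\end{Proof}

First visit times also explain the non-ergodic counter-example of \cite{HN}. Let ${\bf S}$ be
$111\cdots$ or $222\cdots$, each with probability $1/2$. Then $T$ is $(1,\infty)$ or
$(\infty,1)$, so its entropy is finite. But one symbol never occurs, and Lemma \ref{order} (ii)
does not apply. In fact $\Pi_L$ is always the identity, so $H(T|\Pi_L)=1$ for all $L$. This bit
is exactly the difference between ${\bf E}({\bf S})=1$ and ${\bf E}^*({\bf S})=0$.

\end{document}
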